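\documentclass[a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ad}{Ad}
\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}
\newcommand{\C}{\mathbb C}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\OO}{\mathrm O}
\newcommand{\eps}{\varepsilon}
\newcommand{\sat}{\mathrm{sat}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title[The error term for traces of products of unitaries]
{Order and complexity of the error term\\ in the asymptotic distribution\\
of traces of products of two unitaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
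R\u adulescu proved that traces of words in two Haar unitaries
$U,V\in\cU(N)$ have gaussian moments up to $\OO(1/N)$, and gave a
combinatorial formula for $\iint|\Tr(W)|^2\dd U\dd V$. We show that the exact
evaluation of this integral, with $W$ and $N$ as input, is $\#$P-hard, already
for $W=U^{p_1}V\cdots U^{p_s}V$ with $p_i\in\{3,4,5\}$. Finding the order of
its error term is coNP-hard. For words of length $L$ both problems can be
solved in time $2^{\OO(L)}$ (the first for $2L\leq N\leq 10L^2$). Under the
exponential time hypothesis neither can be solved in time
$2^{\mathrm o(L/\log L)}$.

The main step is the construction, for all $r$ and $K$, of $r$ words in $U,V$
of length $\OO(K\log(2rK))$ that have all the trace moments of $r$ independent
Haar unitaries up to $\OO(N^{-K})$. It also shows that every positive integer
is the exact order of the gaussian approximation for some word in two letters.
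\end{abstract}

\maketitle

\section{Introduction}

For a discrete group, the embedding problem of Connes (\cite{Co}) asks for
unitary matrices that nearly satisfy the relations of the group and no others.
Let $F_r$ be the free group on $x_1,\ldots,x_r$, with
$F_2=\langle a,b\rangle$. For a word $w$ let $W$ be its value at a tuple of
unitaries in $\cU(N)$, and let $\Tr$ be the non-normalized trace. One has to
solve systems of the form
\begin{equation}\label{connes}
|\Tr(W_0)|<\eps N,\qquad |\Tr(W_i)|>(1-\eps)N\quad(1\leq i\leq s).
\end{equation}
R\u adulescu (\cite{Ra}) proposed to approach them through the joint moments
of the traces under Haar measure, and obtained two results on these moments.

The first is a limit theorem, which we use several times. It is
\cite[Theorem 4.1]{Ra} for $r=2$, and was proved independently, for all $r$,
by Mingo, \'Sniady and Speicher (\cite{MSS}).

\smallskip
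\noindent{\bf (G)} \emph{Let $w_1,\ldots,w_p\in F_r$ be non-trivial, with
$w_i$ not conjugate to $w_k^{\pm1}$ for $i\neq k$. Let $j_i$ be the largest
integer such that $w_i$ is a $j_i$-th power. Then each joint moment of the
$\Tr(W_i)$ and their conjugates equals that of the $\sqrt{j_i}\,Z_i$ up to
$\OO(1/N)$, where the $Z_i$ are independent standard complex gaussians.}
\smallskip

The second is an exact formula for the moments of the absolute values
(\cite[Sections 5, 6]{Ra}). Its simplest case is
\[
J_w(N)=\iint_{\cU(N)^2}|\Tr(W)|^2\dd U\dd V,\qquad w\in F_2 .
\]
The formula is worked out there for a class of words that contains
\begin{equation}\label{class}
w=a^{p_1}b\,a^{p_2}b\cdots a^{p_s}b,\qquad p_i\in\{3,4,5\}.
\end{equation}
If such a word has $n$ letters $a$ and $m$ letters $b$, the formula has
$(n!\,m!)^2$ terms.

One would like to replace it by a formula that can be evaluated efficiently,
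and to read off from $w$ the true order of the error in (G). We prove that
both tasks are hard. From a formula $\varphi$ in $3$-conjunctive normal form,
with $k$ clauses and $\sat(\varphi)$ satisfying assignments, we construct in
polynomial time an integer $\nu$ and a word \eqref{class} of length
$\OO(k\log 2k)$ such that
\begin{equation}\label{main}
J_w(N)=1+2^{40k+1}\,\sat(\varphi)\,N^{-\nu}+\OO(N^{-\nu-1})
\end{equation}
(Theorem \ref{sat}). Thus the exact computation of $J_w(N)$, with $N$ part of
the input, is $\#$P-hard. If the exponential time hypothesis holds, it cannot
be done in time $2^{\mathrm o(L/\log L)}$ for words of length $L$. This is
sharp up to the logarithm in the exponent (Corollary \ref{hard}).

To obtain \eqref{main} we compute an integral in many unitaries exactly, and
then show that two unitaries can imitate any number of them to any prescribed
order (Theorem \ref{sim}). The second step also gives, for each $k\geq1$, a
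word in $F_2$ for which $N^{-k}$ is the best error bound valid for all moments.
It shows as well that no fixed number of terms in the expansions of the moments
decides whether \eqref{connes} can be solved for all $\eps$
(Section \ref{examples}).

The closest earlier results are the following. Magee and Puder (\cite{MP})
expressed the whole expansion in $1/N$ through surfaces and mapping class
groups. In particular $\int\Tr(W)=\OO(N^{1-2\,\mathrm{cl}(w)})$, where
$\mathrm{cl}$ is the commutator length. Brodsky (\cite{Br}) bounded the error
in terms of the primitivity rank, which is at most $2$ for a non-primitive word
in $F_2$. Heuer (\cite{He}) proved that the commutator length problem is
NP-complete; see also \cite{KLMT}. This does not by itself give a lower bound
for the integrals, since the coefficient of $N^{1-2\,\mathrm{cl}(w)}$ can
vanish, and since for $J_w$ the surface of least genus is always an annulus.
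P\u aunescu and R\u adulescu (\cite{PR}) recently extended the exact formulas
to other compact groups and asked how much information the integrals contain.
We know of no earlier hardness result for integrals of traces of words in a
fixed number of unitaries.

In estimates as $N\to\infty$ the constants may depend on everything except
$N$. In bounds for lengths and running times they are absolute.

\section{Computation of $\int\Tr(W_1)\cdots\Tr(W_p)$ as a series in $1/N$}
\label{series}

This section puts the known integration formula into the shape that we need.
We call \emph{monomial} a function $m=\Tr(W_1)\cdots\Tr(W_p)$ on $\cU(N)^r$,
where $p\geq0$ and the $w_i$ are non-trivial and cyclically reduced. Its length
is the sum of the lengths of the $w_i$. Two monomials are identified if they
have the same multiset of conjugacy classes.

For $N>n$ the Weingarten formula (\cite{CS}, \cite[Theorem 2.1]{Ra}) reads
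\begin{equation}\label{wg}
\int_{\cU(N)}\prod_{t=1}^n u_{i_tj_t}\overline{u_{i'_tj'_t}}\dd U
=\sum W^N_{\sigma^{-1}\theta},
\end{equation}
the sum being over the $\sigma,\theta\in S_n$ with $i_t=i'_{\sigma(t)}$ and
$j_t=j'_{\theta(t)}$ for all $t$. Integrals with unequal numbers of $u$ and
$\bar u$ vanish. Here $\sum W^N_\pi\pi$ is the inverse of
$\sum N^{\sharp\pi}\pi$ in $\C[S_n]$, and $\sharp\pi$ is the number of cycles
of $\pi$. By Jucys (\cite{Ju}),
\begin{equation}\label{jucys}
\sum_\pi W^N_\pi\,\pi=\prod_{t=1}^n(N+\mathsf J_t)^{-1},\qquad
\mathsf J_t=\sum_{s<t}(s\ t),
\end{equation}
and the $\mathsf J_t$ are commuting self-adjoint elements whose eigenvalues are
integers of modulus less than $n$. We expand \eqref{jucys} in geometric series,
as in \cite{MN}.

Let $X=X^+\cup X^-$ be the set of occurrences of letters in $w_1,\ldots,w_p$,
divided according to the sign of the exponent. Let $\gamma$ be the permutation
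of $X$ that sends a letter to the next one in its cyclic word. Fix a total
order on $X^+$.

\begin{defn}
A \emph{diagram} consists of the following data.
\begin{itemize}
\item A bijection $\sigma\colon X^+\to X^-$ that sends each occurrence of a
generator to an occurrence of its inverse.
\item A sequence of $q\geq0$ transpositions $\tau_i=(s_i\ t_i)$ of $X^+$, where
$s_i<t_i$ are occurrences of the same generator and $t_1\leq\cdots\leq t_q$.
\end{itemize}
Put $\theta=\sigma\tau_1\cdots\tau_q$. Let $\mu$ be the permutation of $X$
equal to $\sigma$ on $X^+$ and to $\theta^{-1}$ on $X^-$. The \emph{order} of
the diagram is $\delta=|X^+|+q-\sharp(\gamma\mu)$.
\end{defn}

\begin{lem}\label{expand}
For $N>|X^+|$ we have $\int m=\sum(-1)^qN^{-\delta}$, where the sum is over all
diagrams and converges absolutely.
\end{lem}

\begin{proof}
Expand the traces as a sum over the maps $i\colon X\to\{1,\ldots,N\}$. A letter
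$\xi\in X^+$ contributes the entry $u_{i(\xi)\,i(\gamma\xi)}$ of its unitary,
and a letter $\xi\in X^-$ contributes $\overline{u_{i(\gamma\xi)\,i(\xi)}}$.
The conditions in \eqref{wg} become $i=i\circ\gamma\mu$, and this equation has
$N^{\sharp(\gamma\mu)}$ solutions. Now substitute
$(N+\mathsf J_t)^{-1}=\sum_k(-1)^kN^{-1-k}\mathsf J_t^k$. Since $\mathsf J_t^k$
is a sum of $(t-1)^k$ products, the series converges absolutely. We get one
sequence of transpositions for each generator. Transpositions of different
generators commute, and the sequences can be merged in exactly one way so that
the $t_i$ do not decrease.
\end{proof}

Call $\xi\in X$ \emph{singular} in a diagram if it is one of the letters
$s_i,t_i,\sigma(s_i),\sigma(t_i)$, or if $(\gamma\mu)^2\xi\neq\xi$. Otherwise
call it \emph{regular}. The next lemma is a quantitative form of the argument
used in \cite[Section 4]{Ra} for $\delta=0$.

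\begin{lem}\label{regular}
A diagram of order $\delta$ has at most $6\delta$ singular letters. On the
regular letters of $X^\pm$ we have $\mu=\sigma^{\pm1}$. If an occurrence of a
word $g$ as a cyclic subword consists of regular letters, then $\mu$ maps it,
reversing the order, onto an occurrence of $g^{-1}$.
\end{lem}

\begin{proof}
The words are cyclically reduced, so $\gamma\mu$ has no fixed point. Summing
over its cycles $c$, we have $\delta=q+\sum_c(|c|/2-1)$, and
$|c|/2-1\geq|c|/6$ when $|c|\geq3$. Hence there are at most
$4q+6(\delta-q)\leq6\delta$ singular letters.

If $\xi\in X^+$ is in no $\tau_i$, then $\theta\xi=\sigma\xi$, so $\mu$
exchanges $\xi$ and $\sigma\xi$. This proves the second assertion and shows
that $\mu^{-1}\xi=\mu\xi$ for every regular $\xi$. If $\xi$ and $\gamma\xi$ are
both regular, then $(\gamma\mu)^2\gamma\xi=\gamma\xi$ gives
$\gamma\mu(\gamma\xi)=\mu^{-1}\xi=\mu\xi$. Thus
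$\mu(\gamma\xi)=\gamma^{-1}(\mu\xi)$, and the last assertion follows.
\end{proof}

We also record an upper bound for the cost of the computation. It is a routine
application of the Schwinger--Dyson equations.

\begin{prop}\label{algo}
Let $m$ be a monomial of length $\ell\geq1$ in two unitaries. For $N\geq\ell$
the integral of $m$ is a rational function of $N$. This function can be
recovered in time polynomial in $\ell$ from its values at
$N=\ell,\ldots,\ell+2\ell^2$, and it can be computed in time $2^{\OO(\ell)}$.
\end{prop}

\begin{proof}
By \eqref{wg} and \eqref{jucys}, the product of $\int m$ with
$\prod_{|c|<\ell}(N+c)^\ell$ is a polynomial in $N$ with integer coefficients.
By (G) the integral is bounded, so the degree is at most $2\ell^2$, and we can
interpolate.

It remains to compute the values. Let $x$ be the first letter of $w_1$, and let
$E_{ij}$ be the matrix units. Consider the derivation $\partial_{ij}$ with
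$\partial_{ij}x=E_{ij}x$ and $\partial_{ij}x^{-1}=-x^{-1}E_{ij}$ that vanishes
on the other generator. Invariance of Haar measure gives
\[
\sum_{i,j}\int\partial_{ij}\big[(W_1)_{ij}\Tr(W_2)\cdots\Tr(W_p)\big]=0 .
\]
The first letter contributes $N\int m$. Every other occurrence of $x^{\pm1}$
either splits $\Tr(W_1)$ into two traces or joins it to another trace. After
cyclic reduction it contributes $\pm N^e\int m'$, where $m'$ is a monomial no
longer than $m$ and $e$ counts the words that became trivial. If $m'$ is as
long as $m$, then $e=0$.

Write one such equation for each of the $2^{\OO(\ell)}$ non-constant monomials
of length at most $\ell$. The system is block triangular with respect to
length, and for $N\geq\ell$ its diagonal blocks are strictly diagonally
dominant. So it has a unique solution, which gaussian elimination finds in time
$2^{\OO(\ell)}$ for each of the required $N$.
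\end{proof}

\section{The asymptotics for $\iint F(H_1,\ldots,H_r)\dd U\dd V$}

Here we construct words $h_1,\ldots,h_r\in F_2$ whose values $H_1,\ldots,H_r$
behave like independent Haar unitaries up to order $N^{-K}$. Small cancellation
conditions were used in a similar spirit by Calegari and Walker (\cite{CW}),
to obtain embeddings of free groups that preserve stable commutator length. For
integrals it is not enough to control the diagrams of least order. There are
many unwanted diagrams of small order, and we have to show that they cancel. We
do this by inclusion and exclusion; related cancellations appear in \cite{BC}
and \cite{Ma}.

Fix $r,K\geq1$, and put $M=6K$ and $l=\lceil\log_2(r(M+2))\rceil$. Give the
pairs $(i,k)$, $1\leq i\leq r$, $0\leq k\leq M+1$, distinct labels
$(p_1,\ldots,p_l)\in\{3,4\}^l$, say in lexicographic order. Define
\begin{equation}\label{h}
g_{i,k}=a^5b\cdot a^{p_1}b\cdots a^{p_l}b\cdot a^5b,\qquad
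h_i=g_{i,0}\,g_{i,1}\cdots g_{i,M+1}.
\end{equation}
Each $h_i$ has the form \eqref{class} and length $\OO(K\log(2rK))$. The factors
$g_{i,k}$ with $1\leq k\leq M$ are called \emph{inner}. For $v\in F_r$ we write
$v(h)$ for $v(h_1,\ldots,h_r)$.

\begin{lem}\label{code}
Let $v\in F_r$ be non-trivial and cyclically reduced. The cyclic reduction of
$v(h)$ deletes no letter of an inner factor. In the reduced cyclic word, every
occurrence of $g_{i,k}^{\pm1}$, $1\leq k\leq M$, is the corresponding factor of
one of the substituted words $h_i^{\pm1}$.
\end{lem}

\begin{proof}
In a product of words $g_{j,t}$, the subword $a^5b$ occurs only as one of the
displayed blocks. Hence an occurrence of $g_{i,k}$ consists of whole blocks,
and its label forces it to be a factor of the product equal to $g_{i,k}$. In
particular none of the $g_{i,k}$ is a prefix or a suffix of another one.

Cancellation in $v(h)$ starts only at junctions $h_i^{-1}h_j$ or $h_ih_j^{-1}$
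with $i\neq j$. By the previous paragraph it stops strictly inside the two
factors that meet there. So a positive subword of the reduced cyclic word lies
in a product of consecutive positive words $h_j$, and the previous paragraph
applies to it. For negative subwords take inverses.
\end{proof}

Let $\mathsf E_i$ denote integration of a function on $\cU(N)^r$ in its $i$-th
variable. For $S\subseteq\{1,\ldots,r\}$ put
\[
\Delta_S=\prod_{i\in S}(1-\mathsf E_i),\qquad
F_S=\Big(\prod_{i\notin S}\mathsf E_i\Big)F .
\]
The norm $\|\cdot\|_2$ is that of $L^2(\cU(N)^r)$.

\begin{thm}\label{sim}
Let $h_1,\ldots,h_r$ be given by \eqref{h}. Let $F$ be a linear combination of
monomials in $r$ unitaries, with coefficients independent of $N$. Then
\begin{equation}\label{refined}
\iint_{\cU(N)^2}F(H_1,\ldots,H_r)\dd U\dd V-\int_{\cU(N)^r}F
=\OO\Big(\sum_{S\neq\emptyset}N^{-K|S|}\,\|F_S\|_2\Big).
\end{equation}
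In particular the difference is $\OO(N^{-K})$, whatever the lengths of the
monomials.
\end{thm}

\begin{proof}
We first show that for every monomial $m$ and every $S$,
\begin{equation}\label{diff}
\iint(\Delta_Sm)(H_1,\ldots,H_r)\dd U\dd V=\OO(N^{-K|S|}).
\end{equation}
Mark the first letter of $g_{i,k}$ for each
$\pi=(i,k)\in\Pi=S\times\{1,\ldots,M\}$. For $A\subseteq\Pi$ replace the marked
letter of each $\pi\in A$ by a new generator, evaluated at a new independent
Haar unitary. Let $I(A)$ be the integral of $m$ at the modified words.

Let $T$ be the projection of $A$ on $S$. For $i\in T$ the modified $h_i$
contains a generator that occurs once in it and in no other $h_j$. So the
modified $H_i$, $i\in T$, are independent Haar unitaries, independent of
$(U,V)$. It follows that
$I(A)=\iint(\prod_{i\in T}\mathsf E_i\,m)(H_1,\ldots,H_r)$. The sum of
$(-1)^{|A|}$ over the sets $A$ with projection $T$ is $(-1)^{|T|}$. Hence the
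left hand side of \eqref{diff} equals $\sum_A(-1)^{|A|}I(A)$.

Now consider the diagrams of the monomial $m(H_1,\ldots,H_r)$, after cyclic
reduction. By Lemma \ref{code} all copies of the marked letters survive this
reduction. Let $X_\pi\subseteq X$ be the set of copies, of either sign, of the
marked letter of $\pi$. Say that $\pi$ is \emph{isolated} in a diagram if
$\sigma$ maps $X_\pi\cap X^+$ onto $X_\pi\cap X^-$, and no $\tau_i$ exchanges a
letter in $X_\pi$ with a letter outside it.

The modification by $A$ changes neither $X$ nor $\gamma$. The diagrams of the
modified monomial are exactly the original diagrams in which all $\pi\in A$ are
isolated, and they keep their values of $q$ and $\delta$. By Lemma
\ref{expand},
\begin{equation}\label{sieve}
\sum_{A\subseteq\Pi}(-1)^{|A|}I(A)
=\sum_{\text{no }\pi\in\Pi\text{ is isolated}}(-1)^qN^{-\delta}.
\end{equation}

Suppose that all letters in all copies of $g_{i,k}^{\pm1}$ are regular, where
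$\pi=(i,k)\in\Pi$. By Lemma \ref{regular}, $\sigma^{\pm1}$ maps each copy of
$g_{i,k}^{\pm1}$ onto an occurrence of $g_{i,k}^{\mp1}$, reversing the order.
By Lemma \ref{code} this occurrence is again one of the copies, so marked
letters go to marked letters. Also no $\tau_i$ touches $X_\pi$. Thus $\pi$ is
isolated.

Therefore a diagram in \eqref{sieve} has a singular letter in a copy of
$g_{i,k}^{\pm1}$ for each $(i,k)\in\Pi$. These letters are distinct, so
$6\delta\geq|\Pi|=6K|S|$. With $N_0=|X^+|+1$ and $N\geq N_0$, the sum
\eqref{sieve} is at most $(N_0/N)^{K|S|}\sum N_0^{-\delta}$ in modulus. This
proves \eqref{diff}.

Expanding $1=\prod_i(\mathsf E_i+(1-\mathsf E_i))$ gives the Hoeffding
decomposition $F=\sum_S\Delta_SF_S$, in which the term $S=\emptyset$ is
$\int F$. By \eqref{wg}, $F_S=\sum_mc_m(N)\,m$, where $m$ runs over a finite
set of distinct monomials that does not depend on $N$. No non-trivial element
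of a free group is conjugate to its inverse. So by (G) the Gram matrix of these
monomials tends to the Gram matrix of distinct monomials in independent complex
gaussians and their conjugates, which is positive definite. Hence
$c_m(N)=\OO(\|F_S\|_2)$, and \eqref{refined} follows from \eqref{diff}. Finally
$\|F_S\|_2\leq\|F\|_2=\OO(1)$, again by (G).
\end{proof}

\begin{rem}
For $r\geq3$ no choice of $h_1,\ldots,h_r\in F_2$ works for all $K$ at once.
Indeed, there is $v\notin[F_r,F_r]$ with $w=v(h)\in[F_2,F_2]$. Every non-empty
product of traces of positive powers of $v$ has integral zero. By \cite{MP} the
stable commutator length of $w$, which is finite, is the infimum of the
normalized orders of decay of the same integrals for $w$. So one of the latter
is a non-zero rational function.
\end{rem}

\section{A combinatorial formula for $\int_{\cU(N)^r}|\Tr(v_G)|^2$}
\label{graph}

We now attach to a cubic graph $G$ a positive word $v_G$ in many letters, and
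compute its second moment exactly. In this section and the next, letters also
denote the unitaries substituted for them. Let $N\geq3$, and put
\[
D=N^2-1,\qquad \zeta=\frac{N^2-12}{N^2-4}=1-\frac8{N^2-4}.
\]
Let $T_1,\ldots,T_D$ be a basis of the traceless hermitian matrices with
$\Tr(T_iT_j)=\delta_{ij}$. Conjugation by $x\in\cU(N)$ has a real orthogonal
matrix $\Ad(x)$ in this basis. This representation is irreducible over $\C$,
and its character is $\chi(x)=|\Tr x|^2-1$. By the Schur orthogonality
relations,
\begin{equation}\label{schur}
\int\Ad(yxy^{-1})\dd y=\frac{\chi(x)}D\,\mathrm{Id},\qquad
\int\Ad(zxz)\dd z=\frac1D\Ad(x^{-1}).
\end{equation}

By the first fundamental theorem of invariant theory, the invariant trilinear
forms on traceless matrices are spanned by
\[
t_\eps(A,B,C)=\Tr(ABC)+\eps\Tr(CBA),\qquad\eps=\pm1 .
\]
One is symmetric and the other antisymmetric, so they are orthogonal. We have
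$\sum_iT_iAT_i=\Tr(A)\,\mathrm{Id}-A/N$ and
$\sum_i\Tr(T_iA)T_i=A-\Tr(A)\,\mathrm{Id}/N$. These identities give
$\sum|\Tr(T_iT_jT_k)|^2=D(N^2-2)/N$ and $\sum\Tr(T_iT_jT_k)^2=-2D/N$, whence
\begin{equation}\label{norms}
\|t_+\|^2=2D(N^2-4)/N,\qquad\|t_-\|^2=2DN .
\end{equation}
Put $e_\eps(i,j,k)=t_\eps(T_i,T_j,T_k)/\|t_\eps\|$. Then $|e_\eps|\leq1$ and
$\overline{e_\eps(i,j,k)}=e_\eps(k,j,i)=\eps\,e_\eps(i,j,k)$. The integral of
$\Ad^{\otimes3}$ is the projection on the invariant tensors, so
\begin{equation}\label{three}
\int\Ad(x)_{ii'}\Ad(x)_{jj'}\Ad(x)_{kk'}\dd x
=\sum_{\eps=\pm1}\eps\,e_\eps(i,j,k)\,e_\eps(i',j',k').
\end{equation}

Place indices $i_1,\ldots,i_6$ on the edges of a tetrahedron, so that its four
faces are
\begin{equation}\label{faces}
(i_1,i_4,i_2),\quad(i_2,i_5,i_3),\quad(i_3,i_6,i_1),\quad(i_6,i_5,i_4).
\end{equation}
Evaluate $e_{\eps_1},\ldots,e_{\eps_4}$ at these four triples, multiply, and
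sum over the six indices. Call the result $\Theta(\eps_1,\ldots,\eps_4)$. The
next lemma restates classical identities for the tensors $d$ and $f$ of
$SU(N)$ (\cite{MSW}). We include a proof because the signs matter.

\begin{lem}\label{tetra}
We have
\[
2D\,\Theta(\eps_1,\ldots,\eps_4)
=\mathbf 1[\eps_1\eps_2\eps_3\eps_4=1]
+(\zeta-1)\,\mathbf 1[\eps_1=\eps_2=\eps_3=\eps_4=1].
\]
\end{lem}

\begin{proof}
On $M_N(\C)$ let $\mathsf L_A,\mathsf R_A$ be left and right multiplication by
$A$, let $Q$ be the orthogonal projection on the scalars, and let $P=1-Q$. Then
$t_\eps(T_i,A,T_j)$ is the $(i,j)$ entry of
$P(\mathsf L_A+\eps\mathsf R_A)P$.

Let $A,B,C$ be traceless, and let $\mathsf M_1,\mathsf M_2,\mathsf M_3$ be
multiplications by $A,B,C$, each on either side. Since $Q\mathsf M_iQ=0$, the
trace of the operator $P\mathsf M_1P\mathsf M_2P\mathsf M_3$ is the trace of
$\mathsf M_1\mathsf M_2\mathsf M_3$ minus
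\[
\frac1N\Tr\big((\mathsf M_1\mathsf M_2\mathsf M_3
+\mathsf M_2\mathsf M_3\mathsf M_1
+\mathsf M_3\mathsf M_1\mathsf M_2)(\mathrm{Id})\big).
\]
For three left multiplications the result is $(N-3/N)\Tr(ABC)$. For two left
and one right, in any order, it is $-(2\Tr(ABC)+\Tr(CBA))/N$. Exchanging left
and right exchanges $\Tr(ABC)$ and $\Tr(CBA)$. Adding the eight terms, we find
\[
\sum_{i,j,k}t_{\eps_1}(T_i,A,T_j)\,t_{\eps_2}(T_j,B,T_k)\,
t_{\eps_3}(T_k,C,T_i)=\kappa\;t_{\eps_1\eps_2\eps_3}(A,B,C),
\]
where $\kappa$ is $(N^2-12)/N$, $(N^2-4)/N$, $N$, $N$ according as $0$, $1$,
$2$, $3$ of the signs $\eps_1,\eps_2,\eps_3$ are negative. Contraction with
$t_{\eps_4}(C,B,A)$ gives $\kappa\|t_{\eps_4}\|^2$ if
$\eps_4=\eps_1\eps_2\eps_3$, and $0$ otherwise. Now divide by the four norms,
using \eqref{norms}. We get $\zeta/(2D)$ in the first case and $1/(2D)$ in the
other three.
\end{proof}

Let $G$ be a cubic graph with $n$ vertices, without loops but possibly with
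multiple edges. Then $n$ is even. Group the vertices in pairs, and for each
pair add a new vertex that carries a loop and is joined to both members of the
pair. The resulting graph $G^+$ is $4$-regular, with $3n/2$ vertices and $3n$
edges.

Give each vertex of $G^+$ its own six indices, and assign the triples
\eqref{faces} to its four half-edges. Orient every edge $e$ and introduce a
letter $x_e$. If the triples at the two ends of $e$ are $(i,j,k)$ and
$(i',j',k')$, put
$\Gamma_e=\Ad(x_e)_{ii'}\Ad(x_e)_{jj'}\Ad(x_e)_{kk'}$. Every index occurs twice
in $\prod_e\Gamma_e$, and $\Ad(x)_{ii'}=\Ad(x^{-1})_{i'i}$. Following the
indices around their cycles, we obtain
\begin{equation}\label{network}
\sum_{\text{indices}}\ \prod_e\Gamma_e=\chi(v_1)\cdots\chi(v_c),
\end{equation}
where $v_1,\ldots,v_c$ are non-empty words of total length $9n$ in the
$x_e^{\pm1}$.

\begin{defn}
Take new letters $y_1,\ldots,y_c$ and write down
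$y_1v_1y_1^{-1}\cdots y_cv_cy_c^{-1}$. Replace every occurrence of an inverse
letter $x^{-1}$, including the $y_j^{-1}$, by $zxz$, with a new letter $z$ for
each occurrence. The resulting positive word is $v_G$.
\end{defn}

Let $r$ be the number of distinct letters in $v_G$. Then $r\leq30n$, each
letter occurs at most three times, and there are $r-3n$ letters of the types
$y$ and $z$. Let $\beta$ be the least number of monochromatic edges in a
colouring of the vertices of $G$ by $\pm1$, and let $\omega$ be the number of
colourings that attain it. Put
\begin{equation}\label{nu}
\nu_G=2(r-n+\beta-1).
\end{equation}

\begin{thm}\label{exact}
For $N\geq3$,
\begin{equation}\label{formula}
\int_{\cU(N)^r}|\Tr(v_G)|^2
=1+\frac{(\zeta-1)^{n/2}}{D^{\,r-3n-1}\,(2D)^{3n/2}}
\sum_C(-1)^{|C|}\zeta^{\,n-|C|},
\end{equation}
where $C$ runs over the sets of edges of $G$ that have degree $0$ or $2$ at
each vertex. As $N\to\infty$ this equals
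$1+(-2)^{n/2}(-4)^\beta\,\omega\,N^{-\nu_G}+\OO(N^{-\nu_G-2})$.
\end{thm}

\begin{proof}
Integrate $\chi(v_G)$ over the letters $z$ and then over the $y_j$. By
\eqref{schur} the result is $D^{1-(r-3n)}\chi(v_1)\cdots\chi(v_c)$. By
\eqref{network} and \eqref{three}, the integral of the last product is
\[
\sum_{(\eps_e)}\ \prod_e\eps_e\prod_{p}\Theta_p .
\]
Here there is a sign $\eps_e$ for each edge of $G^+$, and $\Theta_p$ is the
value of $\Theta$ on the four half-edges at the vertex $p$.

At an added vertex, sum over the sign of the loop. By Lemma \ref{tetra} we get
$(\zeta-1)/(2D)$ if the other two edges have sign $+1$, and $0$ otherwise. So
only the signs on the edges of $G$ remain. Let $C$ be the set of negative
edges. A vertex of $G$ contributes $\zeta/(2D)$, $1/(2D)$ or $0$ according as
its degree in $C$ is $0$, $2$ or odd. When all degrees are even, exactly $|C|$
vertices have degree $2$. This proves \eqref{formula}.

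For the asymptotics we use van der Waerden's expansion of the Ising model. If
$b(s)$ is the number of monochromatic edges of a colouring $s$, then
\begin{align*}
\sum_C(-1)^{|C|}\zeta^{\,n-|C|}
&=2^{-n}\zeta^n\sum_s\prod_{\text{edges }pq}\Big(1-\frac{s_ps_q}\zeta\Big)\\
&=2^{-n}\zeta^{-n/2}\sum_s(\zeta-1)^{b(s)}(\zeta+1)^{3n/2-b(s)} .
\end{align*}
The first equality is seen by expanding the product and averaging over $s$.
Since $\zeta-1\sim-8N^{-2}$, the last expression is
$2^{n/2}(-4)^\beta\omega N^{-2\beta}(1+\OO(N^{-2}))$. The factor in front of
the sum in \eqref{formula} is $(-1)^{n/2}N^{-2(r-n-1)}(1+\OO(N^{-2}))$.
\end{proof}

\begin{rem}
The smallest case of \eqref{network} has one vertex and two loops, which pair
the first two and the last two triples in \eqref{faces}. It gives, for
$N\geq3$,
\[
\iint_{\cU(N)^2}|\Tr(U^2V^2U^{-1}V^{-1})|^2\dd U\dd V
=1-\frac4{(N^2-1)(N^2-4)} .
\]
\end{rem}

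\section{A lower bound for the computation of
$\iint|\Tr(U^{p_1}V\cdots U^{p_s}V)|^2\dd U\dd V$}

We transfer Theorem \ref{exact} to two unitaries. The choice $K>\nu_G$ in
Theorem \ref{sim} would do this with words of length $\OO(n^2\log n)$. To reach
length $\OO(n\log n)$ we need $K$ to be an absolute constant. For this we use
\eqref{refined} together with the following estimate.

\begin{lem}\label{stable}
Let $F=\chi(v_G)$. For every set $S$ of letters,
$\sup|F_S|=\OO(N^{-\nu_G+62|S|})$.
\end{lem}

\begin{proof}
For an edge $e$ of $G^+$ let $\Lambda_e$ consist of $x_e$, of the $y_j$ such
that $v_j$ begins with $x_e^{\pm1}$, and of the letters $z$ used to replace
inverses of these letters. The sets $\Lambda_e$ partition the alphabet, and
each contains at most $9$ letters besides $x_e$. Let $\cB$ be the set of edges
$e$ such that $\Lambda_e$ meets $S$, and let $s=|\cB|\leq|S|$. Fix the values
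of all letters in $\bigcup_{e\in\cB}\Lambda_e$. It is enough to bound the
integral of $F$ over the other letters, uniformly in the fixed values.

First integrate over the free letters $z$, and then over the free $y_j$. By
\eqref{schur} this produces at least $r-3n-9s$ factors $D^{-1}$. Let
$\tilde v_j$ be the word $v_j$ in which only the letters $x_e^{-1}$ with
$e\in\cB$ are replaced. What remains is the product of the $\chi(\tilde v_j)$
with $y_j$ free, times one more trace. This is the trace of the product of the
$\Ad(\tilde v_j)$ with $y_j$ fixed, separated by fixed orthogonal matrices. It
equals $D$ if no $y_j$ is fixed.

At most $3s$ of the $y_j$ are fixed. So this last trace is a sum of at most
$D^{6s+1}$ terms, each a constant of modulus at most $1$ times a product of one
entry of each such $\Ad(\tilde v_j)$. An entry of $\Ad(\tilde v_j)$ is the
trace of $E\Ad(\tilde v_j)$ for a matrix unit $E$. We absorb $E$ into the
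matrix that stands for the first letter of $v_j$, whose edge lies in $\cB$.
Each term then has the form of the left hand side of \eqref{network}, except
that for $e\in\cB$ the factor $\Gamma_e$ is some fixed function of the same
indices, of modulus at most $1$.

Integrate such a term over the $x_e$, $e\notin\cB$, by \eqref{three}. Let $Y$
be the set of endpoints of the edges in $\cB$, so that $|Y|\leq2s$. Fix the
signs of the edges outside $\cB$ that meet $Y$; the number of choices does not
depend on $N$. The sum over the indices of the vertices in $Y$ is then at most
$D^{12s}$ in modulus, and does not depend on the other signs. Each vertex
outside $Y$ contributes its $\Theta_p$. By Lemma \ref{tetra}, the sum over the
other signs equals
\[
(2D)^{-3n/2+|Y|}\sum_{Z\cap Y=\emptyset}(\zeta-1)^{|Z|}\,a_Z .
\]
Here $Z$ is a set of vertices, and $a_Z$ is the sum of $\prod\eps_e$ over the
choices in which all four signs are $+1$ at each vertex of $Z$, and the four
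signs have product $1$ at each vertex outside $Y\cup Z$. The number $a_Z$ does
not depend on $N$.

Suppose that a cycle of odd length, possibly a loop, avoids $Y\cup Z$. Changing
all signs along it preserves these conditions and changes the sign of
$\prod\eps_e$. Hence $a_Z=0$. So if $a_Z\neq0$, then $Y\cup Z$ consists of all
$n/2$ added vertices and of a set $Z'$ whose removal makes $G$ bipartite.
Colour $G-Z'$ properly and put back the vertices of $Z'$ one at a time. Each
has degree $3$, so it can be coloured so as to create at most one monochromatic
edge. Thus $|Z'|\geq\beta$, and $|Z|\geq n/2+\beta-2s$.

Since $\zeta-1=\OO(D^{-1})$, the total exponent of $D$ is at most
\begin{multline*}
-(r-3n-9s)+(6s+1)+12s-\Big(\frac{3n}2-2s\Big)-\Big(\frac n2+\beta-2s\Big)\\
=-\frac{\nu_G}2+31s .
\end{multline*}
As $D\sim N^2$ and $s\leq|S|$, the lemma follows.
\end{proof}

\begin{thm}\label{two}
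Let $G$ be a cubic graph without loops on $n$ vertices. Let $w=v_G(h)$, where
$h_1,\ldots,h_r$ are given by \eqref{h} with $K=63$. Then $w$ has the form
\eqref{class} and length $\OO(n\log n)$, it is computable from $G$ in
polynomial time, and
\[
J_w(N)=1+(-2)^{n/2}(-4)^\beta\,\omega\,N^{-\nu_G}+\OO(N^{-\nu_G-1}).
\]
\end{thm}

\begin{proof}
The word $v_G$ is positive of length $\OO(n)$, and each $h_i$ has the form
\eqref{class} and length $\OO(\log n)$. All the constructions are explicit.
Apply Theorem \ref{sim} to $F=|\Tr(v_G)|^2-1$. By Lemma \ref{stable} the right
hand side of \eqref{refined} is
$\OO(\sum_{S\neq\emptyset}N^{-\nu_G-|S|})=\OO(N^{-\nu_G-1})$. Theorem
\ref{exact} gives the main term.
\end{proof}

The passage from formulas to cubic graphs is a variant of the standard
reduction of satisfiability to the maximum cut problem, through not-all-equal
constraints and triangles (compare \cite{PY}). In a \emph{$3$-CNF formula} we
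allow repeated literals in a clause, and we assume that every variable occurs.

\begin{thm}\label{sat}
From a $3$-CNF formula $\varphi$ with $k$ clauses one can compute in polynomial
time a word $w$ of the form \eqref{class} and of length $\OO(k\log2k)$, and an
integer $\nu=\OO(k)$, such that
\[
J_w(N)=1+2^{40k+1}\,\sat(\varphi)\,N^{-\nu}+\OO(N^{-\nu-1}).
\]
\end{thm}

\begin{proof}
Add one variable $o$, and one variable $g$ for each clause
$\ell_1\vee\ell_2\vee\ell_3$. Require that in each of the triples
\[
(g,\neg\ell_1,o),\quad(g,\neg\ell_2,o),\quad(\ell_1,\ell_2,\neg g),\quad
(g,\ell_3,o)
\]
the three values are not all equal. When $o$ is false, the first three
conditions say that $g=\ell_1\vee\ell_2$, and the fourth then says that the
clause holds. The conditions are invariant under negation of all variables, so
they have $2\,\sat(\varphi)$ solutions. For each triple add the triple of the
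opposite literals. This does not change the solutions. There are now $8k$
triples, and each variable $x$ has the same number $t_x\geq1$ of positive and
of negative occurrences.

For each triple take a triangle with vertices labelled by its literals. For
each variable $x$ take a cycle of length $2t_x$ with vertices labelled
alternately by $x$ and $\neg x$. Join the vertices of the triangles to those of
the cycles by a perfect matching in which joined vertices have opposite labels.
This is a cubic graph $G$ without loops, with $n=48k$.

Every colouring has a monochromatic edge in each triangle, so $\beta\geq8k$. A
colouring has exactly $8k$ monochromatic edges if and only if no triangle is
monochromatic and no edge outside the triangles is monochromatic. The second
condition says that the colours are the truth values of the labels under an
assignment. The first then says that this assignment is a solution.

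Take $w$ from Theorem \ref{two} and put $\nu=2(r-n+8k-1)$. If $\varphi$ is
satisfiable, then $\beta=8k$, $\omega=2\,\sat(\varphi)$ and $\nu_G=\nu$, and
the coefficient is $2^{24k}\,4^{8k}\cdot2\,\sat(\varphi)$. If it is not, then
$\beta>8k$, so that $\nu_G\geq\nu+2$.
\end{proof}

The exponential time hypothesis states that there is $c>0$ such that
satisfiability of $3$-CNF formulas in $n$ variables cannot be decided in time
$\OO(2^{cn})$. By \cite{IPZ} it excludes algorithms with running time
$2^{\mathrm o(k)}$, where $k$ is the number of clauses.

\begin{cor}\label{hard}
Consider the following problems for words $w$ of the form \eqref{class} and of
length $L$.
\begin{enumerate}
\item[(a)] Given $w$ and an integer $N$ with $2L\leq N\leq10L^2$, compute the
rational number $J_w(N)$.
\item[(b)] Given $w$ and an integer $j\leq L$, decide whether
$J_w(N)=1+\OO(N^{-j})$ as $N\to\infty$.
\end{enumerate}
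Problem {\rm(a)} is $\#${\rm P}-hard under polynomial time Turing reductions,
and problem {\rm(b)} is {\rm coNP}-hard. Both can be solved in time
$2^{\OO(L)}$. If the exponential time hypothesis holds, neither can be solved
in time $2^{\mathrm o(L/\log L)}$.
\end{cor}

\begin{proof}
The upper bounds follow from Proposition \ref{algo} with $\ell=2L$. Let $w$ and
$\nu$ be as in Theorem \ref{sat}, and note that $\nu<2r\leq L$. By Proposition
\ref{algo}, $8L^2+1$ instances of (a) determine the rational function $J_w$ in
polynomial time. Its coefficient at $N^{-\nu}$ gives $\sat(\varphi)$, whose
computation is $\#$P-hard (\cite{Va}). The answer to (b) for $j=\nu+1$ is
positive exactly when $\varphi$ is unsatisfiable. Finally $L/\log L=\OO(k)$, so
time $2^{\mathrm o(L/\log L)}$ for either problem would decide satisfiability
in time $2^{\mathrm o(k)}$.
\end{proof}

\begin{rem}
In \cite[Propositions 5.1, 6.1]{Ra} the integral is written as $\Phi(R)$, where
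$R$ lies in a tensor product of four group algebras and $\Phi$ is a linear
functional. For the words \eqref{class}, $R$ is determined up to relabelling by
the numbers of letters $a$ and $b$. Corollary \ref{hard} shows that this simple
structure cannot lead to an evaluation of $\Phi(R)$ in polynomial time, unless
every function in $\#$P is computable in polynomial time.
\end{rem}

\section{Examples with a prescribed order of the error}\label{examples}

We end with two applications of Theorem \ref{sim} that involve no complexity
theory. For a single Haar unitary, each joint moment of
$\Tr(U),\Tr(U^2),\ldots$ and their conjugates is exactly that of
$Z_1,\sqrt2Z_2,\ldots$ once $N$ is large (\cite{DS}, \cite{DE}). The same holds
for a primitive word, since its value is Haar distributed. We show that all
orders between this case and the bound $\OO(1/N)$ of (G) occur in $F_2$. If the
number of letters may grow with $k$, this follows from the classical formulas
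of Frobenius and Schur, which we use in the proof.

\begin{prop}
For every $k\geq1$ there is $w\in F_2$ such that every joint moment of
$\Tr(W),\Tr(W^2),\ldots$ and their conjugates equals that of
$Z_1,\sqrt2Z_2,\ldots$ up to $\OO(N^{-k})$, and such that for one of these
moments the error is $N^{-k}+\OO(N^{-k-1})$.
\end{prop}

\begin{proof}
By Theorem \ref{sim} with $K=k+1$, it is enough to find such a word $v$ in some
$F_r$ and to put $w=v(h)$.

Let $f(U)=\prod_j\Tr(U^{n_j})$, with all $n_j\neq0$. Then
$f=\sum c_\psi\psi$, a combination of irreducible characters with integer
coefficients, so $\sum|c_\psi|\leq\|f\|_2^2=\OO(1)$. For large $N$ the
coefficient of the trivial character is the gaussian moment. Also, by
homogeneity, no non-trivial power of the determinant occurs for large $N$. So
every other $\psi$ that occurs has degree $d_\psi\geq N$.

If $k=2g-1$, take $v=[x_1,x_2]\cdots[x_{2g-1},x_{2g}]$. Then
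$\int\psi(v)=d_\psi^{-k}$. So all errors are $\OO(N^{-k})$, and
$\int\Tr(v)=N^{-k}$.

If $k=2g$, take $v=x_1^2\cdots x_{g+1}^2$. Then
$\int\psi(v)=\iota_\psi^{g+1}d_\psi^{-g}$, where $\iota_\psi\in\{0,\pm1\}$ is
the Frobenius--Schur indicator. It vanishes unless the representation is
trivial on the centre. A non-trivial irreducible representation with this
property has all the roots among its weights, so its degree is at least
$N^2-N$. Again all errors are $\OO(N^{-k})$, and
$\int|\Tr(v)|^2=1+(N^2-1)^{-g}$.
\end{proof}

For the pair $(w_0,w_1)=(a,b)$ the system \eqref{connes} has a solution for
every $\eps>0$. No finite order of the expansion of the moments detects this.

\begin{prop}
For every $K\geq1$ there are $w_0,w_1\in F_2$ and $\eps>0$ with the following
properties. Every joint moment of $\Tr(W_0),\Tr(W_1)$ and their conjugates
equals that of $\Tr(U),\Tr(V)$ up to $\OO(N^{-K})$, and the system
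\eqref{connes} for $w_0,w_1$ has no solution in any dimension.
\end{prop}

\begin{proof}
In $F_{K+2}$ let $v_1=x_1$ and $v_0=\prod_{j=2}^{K+2}x_jx_1x_j^{-1}$, and put
$w_i=v_i(h)$. The function $f=\Tr^s\overline{\Tr}{}^{\,t}$ is a character of
$\cU(N)$ with a bounded number of irreducible constituents. Let $\psi$ be a
non-trivial one, so that $d_\psi\geq N$ for large $N$. By Schur's lemma, the
integral of $\psi(v_0)$ over $x_2,\ldots,x_{K+2}$ is
$\psi(x_1)^{K+1}/d_\psi^K$. Since $f^{K+1}-\psi^{K+1}$ is a character or zero,
$\|\psi^{K+1}\|_2\leq\|f^{K+1}\|_2=\OO(1)$. By the Cauchy--Schwarz inequality,
$\psi$ contributes $\OO(N^{-K})$ to any joint moment with $\Tr(v_1)$. The
trivial constituents contribute the moment for two independent Haar unitaries.
Theorem \ref{sim} now gives the first assertion.

If $|\Tr(W_1)|>(1-\eps)N$, then $W_1$ is within $\sqrt{2\eps}$ of a scalar
unitary in the normalized Hilbert--Schmidt norm. As $W_0$ is a product of $K+1$
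conjugates of $W_1$, we get $|\Tr(W_0)|\geq(1-(K+1)\sqrt{2\eps})N$. For small
$\eps$ this contradicts $|\Tr(W_0)|<\eps N$.
\end{proof}

\end{document}
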